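\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tad}{T_{\mathrm{ad}}}
\newcommand{\Tol}{T_{\mathrm{ol}}}

\title{Evaluating Every Treatment Path\\ When N Equals One and Doses Saturate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under linear carryover, one randomized experiment on one individual can evaluate every counterfactual treatment path. Real responses saturate, and for a general nonlinear response with memory $K$ the same task takes time exponential in $K$. We show that saturation alone does not cause this blow-up, provided the experiment uses feedback. In our model, an unknown nonnegative impulse response is followed by an unknown concave response curve, and the baseline is an arbitrary bounded sequence. We prove that the shortest experiment estimating the effects of all paths to within $\eps$ has length $K^3/\eps^2$, up to logarithmic factors, for $1/K\le\eps\le1/80$. The experiment gives simultaneous finite-sample confidence intervals justified by randomization. Every design that assigns treatments without looking at outcomes needs length $(4\eps K)^{1/(80\eps)}$, even with no noise. Feedback can thus shorten a trial exponentially, whereas in the linear model it saves at most a constant factor. We also give a design of polynomial length with polynomial computation, and we show that exponential length is unavoidable if either concavity or nonnegativity is dropped.
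\end{abstract}

\section{Introduction}

A patient who finishes an N-of-1 trial has to choose a regimen. The drug could be taken daily, on alternate days, or in short courses. If a dose acts for $K$ periods, then $2^K$ dosing histories bear on today's outcome, and a trial can try very few of them. The rest must be inferred.

Liang and Recht~\cite{LR} showed how to do this when the outcome is a linear convolution of the treatments plus an arbitrary baseline. Independent coin flips then identify the impulse response, and with it the effect of every path. Linearity requires the tenth dose to add as much as the first, which fails once receptors fill or an audience has seen an advertisement several times. Their paper closes by raising saturation between doses, and the possible value of adaptive designs, as open directions.

Can one individual's experiment evaluate every path when doses saturate in an unknown way? We show that it can, that it must be adaptive to do so, and how long it must be. Table~\ref{tab:main} summarizes the answer. We first define the model and give a simple adaptive design of polynomial length. We then construct a design of nearly optimal length, prove the lower bounds, and derive confidence intervals.

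\begin{table}[h]
\centering
\caption{Periods needed to estimate the effects of all treatment paths to within $\eps$, for memory $K$ and $1/K\le\eps\le1/80$. The tilde hides powers of $\log K$.}
\label{tab:main}
\medskip
\begin{tabular}{lcc}
\toprule
Design & Linear response & Saturating response\\
\midrule
Independent fair coins & $\Theta(K^2/\eps^2)$ & at least $0.9\cdot2^K$\\
Best design that ignores outcomes & $\Theta(K^2/\eps^2)$ & at least $(4\eps K)^{1/(80\eps)}$\\
Best adaptive design & $\Theta(K^2/\eps^2)$ & $\widetilde\Theta(K^3/\eps^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Foundational Related Work}

We draw on three lines of work. A closer comparison follows in Section~\ref{sec:comparison}, once the problem has been stated.

\paragraph{Causal inference} Design-based inference treats potential outcomes as fixed and takes all probabilities from the experimenter's coins. Bojinov and Shephard~\cite{BS} developed this view for a single time series with a general response. Liang and Recht~\cite{LR} traded generality of the response for the ability to evaluate arbitrary paths. We keep their goal and their nonrandom baseline.

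\paragraph{System identification} A linear filter followed by a static nonlinearity is called a Wiener system. It is the standard model of drug action, in which concentration is a nonnegative convolution of the doses and the effect is a saturating function of concentration~\cite{HS}. The same structure is used for advertising~\cite{Jin}. The classical nonparametric theory relies on Gaussian or other continuously distributed inputs and on stochastic noise~\cite{Brillinger,GP}. Optimal input design has been studied for small parametric cases~\cite{Gevers}.

\paragraph{Learning from queries} With binary treatments, the response is a function of the set of lags at which a dose was taken. A saturating response is a monotone submodular function of this set. That property is not enough by itself: polynomially many exact queries cannot approximate a general monotone submodular function everywhere, even within a factor $o(\sqrt K/\log K)$~\cite{GHIM}. For linear functions, in contrast, $O(K)$ fixed queries with error $\delta$ give uniform error $O(\sqrt K\delta)$~\cite{FFT}.

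\paragraph{A synthesis} Our designs never estimate the impulse response or the saturation curve, which need not be identifiable. They search for pairs of dosing histories with nearly equal responses. By concavity, exchanging one such history for the other remains harmless at every higher level of exposure. We show that $\widetilde O(K)$ accurately measured ties, supplemented by coarser measurements, determine all $2^K$ responses. Which pairs tie depends on the individual, and feedback is how the experiment finds them.

\section{Treatment Effects with Saturation: Estimands and Designs}

\subsection{Saturating Convolutions}

Write $[K]=\{0,\dots,K-1\}$ and $a\vee b=\max(a,b)$. Throughout, $K\ge2$, $0<\eps\le1$ and $0<\alpha<1$. The letters $c$ and $C$ denote positive universal constants.

Treatments are $x_t\in\{0,1\}$ for $t\in[T]$, with $x_t=0$ for $t<0$. The outcomes are
\begin{equation}\label{eq:model}
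y_t(x)=\phi\Big(\sum_{k\in[K]}g_kx_{t-k}\Big)+e_t .
\end{equation}
The impulse response $g\in[0,\infty)^K$ is unknown. So is the curve $\phi:[0,\infty)\to[0,1]$, which is continuous, concave and nondecreasing, with $\phi(0)=0$. We place no bound on the size of $g$ or the slope of $\phi$. The baseline $e\in[-1,1]^T$ is fixed in advance and otherwise arbitrary.

For $S\subseteq[K]$, put
\[
g(S)=\sum_{k\in S}g_k,\qquad f(S)=\phi(g(S)),\qquad S_t(x)=\{k\in[K]:x_{t-k}=1\}.
\]
Then $y_t(x)=f(S_t(x))+e_t$. Let $\cF_K$ be the class of all such response functions $f$. Taking $\phi(u)=\min(u,1)$ and $\|g\|_1\le1$ gives the subclass $\cL_K$ of linear responses.

\subsection{Estimands}

The effect of following path $x$ instead of path $x'$ is
\begin{equation}\label{eq:estimand}
\tau_t(x,x')=y_t(x)-y_t(x')=f(S_t(x))-f(S_t(x')).
\end{equation}
The immediate, cumulative and flip effects of~\cite{LR} are contrasts of this kind. Since $f(\emptyset)=0$, estimating all such effects amounts to estimating $f$ in the norm $\|f\|_\infty=\max_S|f(S)|$.

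An \emph{experiment} of length $T$ draws a random seed, chooses each $x_t$ from the seed and the earlier outcomes, and finally reports a set function $\widehat f$. It is \emph{open-loop} if the treatments depend on the seed alone. Bernoulli, balanced, Markov and regular switchback designs are all open-loop. An experiment is \emph{$(\eps,\alpha)$-accurate} on a class if
\[
\Pr\big(\|\widehat f-f\|_\infty\le\eps\big)\ge1-\alpha
\]
for every $f$ in the class and every baseline. We say \emph{$\eps$-accurate} when $\alpha=0.05$. Let $\Tad(\cF,\eps)$ be the least length of an $\eps$-accurate experiment on $\cF$, and let $\Tol(\cF,\eps)$ be the least length of an open-loop one.

\begin{theorem}[Main Result]\label{thm:main}
For $1/K\le\eps\le1/80$,
\[
c\,\frac{K^3}{\eps^2}\le\Tad(\cF_K,\eps)\le C\,\frac{K^3\log^7K}{\eps^2},
\qquad
\Tol(\cF_K,\eps)\ge(4\eps K)^{1/(80\eps)} .
\]
For linear responses, $cK^2/\eps^2\le\Tad(\cL_K,\eps)\le\Tol(\cL_K,\eps)\le CK^2/\eps^2$.
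\end{theorem}

The theorem collects Proposition~\ref{prop:linear} and Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:open}. At accuracy $\eps=1/K$, an adaptive trial needs $\widetilde\Theta(K^5)$ periods and an open-loop trial needs $2^{\Omega(K)}$. Moreover, no open-loop design of length polynomial in $K$ has worst-case error tending to zero as $K$ grows.

\subsection{Estimation from Random Design}

The benchmark for linear responses follows from the variance calculation in~\cite{LR}. The appendix gives the short proof.

\begin{proposition}\label{prop:linear}
Independent fair coins and the method-of-moments estimator give an $\eps$-accurate experiment on $\cL_K$ of length $O(K^2/\eps^2)$.
\end{proposition}

For saturating responses, we use randomization to measure $f$ at a chosen set $S$. A \emph{probe} occupies $K$ consecutive periods ending at some time $t$. Draw a fresh fair sign $z$. If $z=1$, give a dose exactly at the times $t-k$ with $k\in S$. If $z=-1$, give no dose in these periods. The Horvitz--Thompson statistic satisfies
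\[
2zy_t=f(S)+z\big(f(S)+2e_t\big),\qquad |f(S)+2e_t|\le3 .
\]
Average $\lceil18\delta^{-2}\log(2/\beta)\rceil$ consecutive probes and clip the result to $[0,1]$. By Hoeffding's inequality, it is within $\delta$ of $f(S)$ with probability at least $1-\beta$, conditionally on the past. We call this a \emph{$\delta$-measurement} of $S$.

Suppose a deterministic procedure succeeds whenever all its measurements are accurate, and then uses at most $n_i$ measurements of accuracy $\delta_i\le1$, for $i=1,2$. Run it with $\beta=\alpha/(n_1+n_2)$, stop it if it would exceed either count, and pad it with untreated periods. By a union bound, this is an experiment of length
\begin{equation}\label{eq:cost}
O\Big(K\,\big(n_1\delta_1^{-2}+n_2\delta_2^{-2}\big)\log\frac{2(n_1+n_2)}{\alpha}\Big)
\end{equation}
that succeeds with probability at least $1-\alpha$. In proving upper bounds we may therefore assume that every measurement is accurate.

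\subsection{Example Utility of Feedback}

A simple design already avoids exponential length. Concavity and monotonicity give
\begin{equation}\label{eq:contract}
|\phi(a+u)-\phi(b+u)|\le|\phi(a)-\phi(b)|\qquad(a,b,u\ge0).
\end{equation}
Two histories with similar responses stay similar when the same dose is added to both, so only one of them needs further study.

\begin{theorem}[A Polynomial-Time Design]\label{thm:simple}
There is an $(\eps,\alpha)$-accurate experiment on $\cF_K$ of length $O\big(K^5\eps^{-3}\log\frac{2K}{\eps\alpha}\big)$. Its computation is polynomial in its length, and any value $\widehat f(S)$ is obtained by $O(K)$ table lookups.
\end{theorem}

\begin{proof}
Let $\delta=\eps/(3K+1)$ and $\mathcal R_0=\{\emptyset\}$. For $k=0,\dots,K-1$, we are given a family $\mathcal R_k$ of subsets of $[k]$. Take $\delta$-measurements of $R$ and $R\cup\{k\}$ for every $R\in\mathcal R_k$, and sort the results into bins of width $\delta$. Keep one set from each occupied bin to form $\mathcal R_{k+1}$. Let $\pi_k$ send each measured set to the set kept from its bin. Applying $\pi_k$ changes $f$ by at most $3\delta$.

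Given $S$, put $R_0=\emptyset$ and $R_{k+1}=\pi_k\big(R_k\cup(S\cap\{k\})\big)$. By~\eqref{eq:contract} and induction,
\[
|f(R_k)-f(S\cap[k])|\le3k\delta .
\]
Let $\widehat f(S)$ be the measured value of $R_K$. Its error is at most $(3K+1)\delta=\eps$. There are $O(K/\delta)$ measurements, and~\eqref{eq:cost} gives the length.
\end{proof}

When the impulse response does not oscillate much, the length becomes nearly linear in the memory.

\begin{corollary}\label{cor:smooth}
Suppose also that $\phi$ is $1$-Lipschitz and that $\sum_{k=1}^{K-1}k|g_k-g_{k-1}|\le V$ for a known $V\ge1$. The second condition holds for every nonincreasing $g$ with $\|g\|_1\le V$. Then length $KV^4\eps^{-7}\,\mathrm{polylog}\big(KV/(\eps\alpha)\big)$ suffices, with polynomial computation.
\end{corollary}

\begin{proof}
Let $\eta=\eps/(2V)$. Cut $[K]$ into consecutive blocks $\{a,\dots,a+\lfloor\eta a\rfloor\}$, truncating the last. There are $O(\eta^{-1}\log K)$ blocks. Two subsets of a block with equal size differ by at most $\eta a$ exchanges. Each exchange alters the weight by at most the variation of $g$ on the block. Hence two sets with the same count in every block have responses within $\eta V=\eps/2$.

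Split each block into groups of sizes $1,2,4,\dots$ and a remainder, so that every count is the size of a union of groups. There are $m=O(\eta^{-1}\log^2K)$ groups, and the restriction of $f$ to their unions belongs to $\cF_m$. The preceding procedure learns this restriction to within $\eps/2$ from $O(m^2/\eps)$ measurements of accuracy $\eps/(6m+2)$. Now apply~\eqref{eq:cost}.
\end{proof}

\subsection{Connection to Existing Approaches}\label{sec:comparison}

\paragraph{Time series experiments} Existing design-based results for nonlinear responses concern restricted estimands. These include effects tied to the observed path~\cite{BS}, the contrast between sustained treatment and sustained control~\cite{BSZ}, and lagged effects averaged over the design~\cite{LD}. Guo and Liang~\cite{GL} optimize over Markov designs in the linear model and find independent fair coins to be a robust choice. Our linear bounds agree with that finding. Their designs are open-loop, so Theorem~\ref{thm:open} applies to them once doses saturate.

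\paragraph{Single-index models and set functions} Regression with an unknown monotone link controls the average error under the sampling distribution~\cite{KS}. A counterfactual path may have negligible probability under that distribution. \v Cern\'y et al.~\cite{Cerny} bound the unqueried values of a concave function of an additive function, given prior bounds on the additive part. We know of no earlier polynomial bound for learning all of $\cF_K$ uniformly from noisy values.

\paragraph{Borrowed techniques} The design of Theorem~\ref{thm:simple} adapts the list trimming of Ibarra and Kim~\cite{IK}, with measured responses replacing known subset sums. Kane, Lovett and Moran~\cite{KLM} showed that few exact comparisons suffice to order all subset sums. Our search for ties is in that spirit and uses the halving algorithm~\cite{Littlestone}. Lemma~\ref{lem:ellipsoid} is a version of the elliptical potential argument, and the use of integrality to remove the condition number from that argument appears in Woodruff and Yasuda~\cite{WY}. The lower bounds use Assouad's method~\cite{Tsybakov} and the hidden-set arguments of query learning~\cite{Angluin,GHIM}.

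\section{An Adaptive Design of Optimal Length}

The simple design makes an error at each of $K$ steps, so all its measurements must have accuracy about $\eps/K$. The design in this section has only $\log K$ steps, and its finest measurements have accuracy about $\eps/\sqrt K$.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $L=\log(2K/\eps)$. There is an $(\eps,\alpha)$-accurate experiment on $\cF_K$ of length at most
\[
C\Big(\frac{K^3}{\eps^2}+\frac{K}{\eps^4}\Big)L^6\log\frac{2K}{\eps\alpha}.
\]
\end{theorem}

The proof uses three lemmas, which are proved in the appendix. The first transfers information from below a response level $w$ to above it. The function $\lambda$ is unknown to the experimenter and appears only in the analysis.

\begin{lemma}[Slope at a Level]\label{lem:slope}
There is a nonincreasing function $\lambda:(0,\infty)\to[0,\infty)$ such that, for all $a,b\ge0$ and $w>0$,
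\begin{align}
\lambda(w)|a-b|&\le|\phi(a)-\phi(b)|\qquad\text{if }\phi(a)\vee\phi(b)\le w,\label{eq:below}\\
|\phi(a)\vee w-\phi(b)\vee w|&\le\lambda(w)|a-b| .\label{eq:above}
\end{align}
\end{lemma}

The second bounds the number of ties that the design can need. For a list of vectors, define
\[
\cE(d_1,\dots,d_m)=\Big\{\sum_{i=1}^mc_id_i:\ \sum_{i=1}^mc_i^2\le1\Big\},
\]
with $\cE=\{0\}$ for the empty list.

\begin{lemma}[Few New Directions]\label{lem:ellipsoid}
If $d_1,\dots,d_m\in\{-1,0,1\}^K$ and $d_i\notin\cE(d_1,\dots,d_{i-1})$ for every $i$, then $m\le M:=2K\log_2(4K)$.
\end{lemma}

A long list of sets with similar responses must contain a close tie. The third lemma finds one without measuring the whole list.

\begin{lemma}[Finding Ties]\label{lem:tie}
Fix $f\in\cF_K$, $0<\rho\le1$, and a power of two $n\ge\eps/\rho+2$. There is a procedure that, given any $n+1$ distinct sets whose responses lie in an interval of length $\eps$, returns two distinct sets $A,B$ among them with $|f(A)-f(B)|\le5\rho$. Over any $r$ successive calls, it uses
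\[
O\big((r+K\log(2K/\rho))\log n\big)
\]
$\rho$-measurements in total.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
J=\lceil\log_2K\rceil,\qquad \eta=\frac{\eps}{26J},\qquad \rho=\frac{\eta}{5\sqrt M},
\]
and let $n$ be the least power of two with $n\ge\eps/\rho+2$. Let $\cS_j=\{S\subseteq[K]:|S|\le2^j\}$. A \emph{$\Delta$-envelope} on $\cS_j$ is a function $U:\cS_j\to\{\eta,2\eta,\dots\}$, known to the experimenter, with
\[
f\le U\le f+\Delta .
\]
Take $\eta$-measurements of the sets in $\cS_0$, add $\eta$, and round up to a multiple of $\eta$. This gives a $3\eta$-envelope on $\cS_0$.

We describe one round, which turns a $\Delta$-envelope $U$ on $\cS_j$, with $\Delta\le\eps$, into a $(\Delta+23\eta)$-envelope on $\cS_{j+1}$. Since $(3+23J)\eta\le\eps$, the envelope obtained after $J$ rounds serves as $\widehat f$.

\medskip\noindent\emph{Step 1: choose representatives.} Begin the round with an empty list of vectors, and let $\cE$ denote the ellipsoid of the current list. Call a family of sets \emph{separated} if $\one_A-\one_B\notin\cE$ for all distinct members $A,B$. Process the bands
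\[
\mathcal B_w=\{S\in\cS_j:U(S)=w\}
\]
in increasing order of $w$. At most $2/\eta$ bands are nonempty, and the responses in $\mathcal B_w$ lie in $[w-\eps,w]$.

To process $\mathcal B_w$, choose a maximal separated subfamily. If it has more than $n$ members, pass $n+1$ of them to Lemma~\ref{lem:tie}, append $\one_A-\one_B$ to the list for the returned pair, and start the band again. Each appended vector lies outside the current ellipsoid. By Lemma~\ref{lem:ellipsoid}, this happens at most $M$ times in the whole round.

Eventually the maximal separated subfamily has at most $n$ members, which we call the representatives of the band. By maximality, each $S\in\mathcal B_w$ has a representative $r(S)\in\mathcal B_w$ with $\one_S-\one_{r(S)}\in\cE$. At this moment, every listed vector $d_i$ comes from two sets with responses at most $w$. So~\eqref{eq:below} gives $\lambda(w)|\langle g,d_i\rangle|\le5\rho$. By the Cauchy--Schwarz inequality,
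\begin{equation}\label{eq:rep}
\lambda(U(S))\,|g(S)-g(r(S))|\le5\rho\sqrt M=\eta .
\end{equation}

\medskip\noindent\emph{Step 2: label the sets.} Take an $\eta$-measurement of every representative and sort the results into bins of width $\eta$. Let $\ell(S)$ be the bin of $r(S)$. We claim that
\begin{equation}\label{eq:label}
\ell(S)=\ell(S')\ \text{ and }\ w\ge U(S)\vee U(S')\quad\Longrightarrow\quad\lambda(w)\,|g(S)-g(S')|\le5\eta .
\end{equation}
Indeed, $f(r(S))$ and $f(r(S'))$ are at most $w$ and differ by at most $3\eta$. So~\eqref{eq:below} gives $\lambda(w)|g(r(S))-g(r(S'))|\le3\eta$. The claim follows from~\eqref{eq:rep}, applied to $S$ and to $S'$, because $\lambda$ is nonincreasing.

\medskip\noindent\emph{Step 3: double the size.} For each $S\in\cS_{j+1}$, fix a partition into $S_1,S_2\in\cS_j$. Call $(\ell(S_1),\ell(S_2))$ the type of $S$, and put $w(S)=U(S_1)\vee U(S_2)$. Since $f$ is monotone,
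\begin{equation}\label{eq:w}
w(S)\le f(S)+\Delta .
\end{equation}
For each type that occurs, choose a set $S^*$ of that type with the smallest $w(S^*)$. Take an $\eta$-measurement $a$ of $S^*$.

Let $S$ have the same type, and write $w=w(S)$. Since $w\ge w(S^*)$, we may apply~\eqref{eq:label} to both parts, which gives $\lambda(w)|g(S)-g(S^*)|\le10\eta$. By~\eqref{eq:above},
\[
|f(S)\vee w-a\vee w|\le11\eta .
\]
Define $U'(S)$ by rounding $(a\vee w)+11\eta$ up to a multiple of $\eta$. Then, using~\eqref{eq:w},
\[
f(S)\le U'(S)\le(f(S)\vee w)+23\eta\le f(S)+\Delta+23\eta .
\]
This completes the round. The old error $\Delta$ enters only through the maximum $w(S)$, which is why it does not double.

\medskip\noindent\emph{Step 4: count the periods.} We have
\[
J=O(L),\quad M=O(KL),\quad n^2=O(KL^3),\quad \eta^{-2}=O(L^2/\eps^2),\quad \rho^{-2}=O(KL^3/\eps^2).
\]
Lemma~\ref{lem:tie} is called at most $JM$ times, so there are $O(KL^3)$ measurements of accuracy $\rho$. Since $2n/\eta\le n^2+\eta^{-2}$, the number of $\eta$-measurements is at most
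\[
K+1+J\big(2n/\eta+(1+1/\eta)^2\big)=O(KL^4+L^3/\eps^2).
\]
Substituting into~\eqref{eq:cost} proves the theorem.
\end{proof}

\section{Lower Bounds}

\subsection{The Cost of Saturation}

Our designs use one outcome in every $K$, while the rapid interleaving of~\cite{LR} uses them all. Nevertheless, no experiment improves on Theorem~\ref{thm:upper} by more than logarithmic factors when $1/K\le\eps\le1/80$.

\begin{theorem}[All Designs]\label{thm:lower}
For $\eps\le1/80$, we have $\Tad(\cL_K,\eps)\ge cK^2/\eps^2$ and $\Tad(\cF_K,\eps)\ge cK^3/\eps^2$.
\end{theorem}

The hard responses have a nonempty set $Q\subseteq[K]$ of weak lags, and a dose at any other lag saturates the outcome. Let $q=|Q|$ and $a=40\eps/q$. For $\theta\subseteq Q$, take $g=a\one_\theta+\one_{[K]\setminus Q}$ and $\phi(u)=\min(u,1)$. The response is
\[
f_\theta(S)=\begin{cases}a\,|S\cap\theta|&\text{if }S\subseteq Q,\\ 1&\text{otherwise.}\end{cases}
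\]
Only periods with $S_t\subseteq Q$ carry information about $\theta$. The next lemma, proved in the appendix, quantifies this.

\begin{lemma}\label{lem:assouad}
Let $\eps\le1/80$. Suppose every path $x\in\{0,1\}^T$ satisfies
\begin{equation}\label{eq:W}
\sum_{t\in[T]:\,S_t(x)\subseteq Q}|S_t(x)|\le W .
\end{equation}
If some experiment of length $T$ is $\eps$-accurate on $\{f_\theta:\theta\subseteq Q\}$, then $W\ge cq^3/\eps^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With $Q=[K]$, every $f_\theta$ is linear and we may take $W=KT$. This proves the first bound, and also the second when $K<12$.

For $K\ge12$, Bertrand's postulate gives an odd prime $p$ with $K/6<p\le K/3$. Let $\chi$ be the quadratic character modulo $p$, and set
\[
Q=\{k:\ p<k<2p,\ \chi(k)=1\}.
\]
Then $q=(p-1)/2\ge K/18$, so it suffices to prove~\eqref{eq:W} with $W=T$.

Fix a path and cut $[T]$ into $\lceil T/p\rceil$ consecutive intervals of length $p$, the last possibly shorter. In one interval, let $A$ be the set of times $t$ with $S_t\subseteq Q$. Let $B=\{t-k:t\in A,\ k\in S_t\}$ be the times of the doses that are then active. We may assume both sets are nonempty.

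Take $s=t-k\in B$ and any $t'\in A$. Since $p<k<2p$ and $|t'-t|<p$, we have $0<t'-s<3p\le K$. Hence $t'-s\in S_{t'}\subseteq Q$. It follows that the interval contributes exactly $|A||B|$ to~\eqref{eq:W}. It also follows that $B$, like $A$, has distinct residues modulo $p$.

The circulant matrix $(\chi(t-s))_{t,s\in\mathbb Z/p}$ has operator norm $\sqrt p$, because its nonzero eigenvalues are quadratic Gauss sums. Therefore
\[
|A||B|=\sum_{t\in A}\sum_{s\in B}\chi(t-s)\le\sqrt{p\,|A||B|},
\]
and the interval contributes at most $p$. The first interval contributes nothing, since there $S_t\subseteq[p]$. The total is at most $p(\lceil T/p\rceil-1)\le T$.
\end{proof}

\subsection{The Necessity of Feedback}

The remaining bounds hold with $e=0$ and share one observation. Suppose an experiment is $\eps$-accurate for $f_0$ and $f_1$, and $\|f_0-f_1\|_\infty>2\eps$. Run it on both with the same seed. Both runs succeed with probability at least $0.9$, and then their reports differ. The runs coincide until they reach a set on which the responses differ. So, under $f_0$,
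\begin{equation}\label{eq:hit}
\Pr\big(f_0(S_t)\ne f_1(S_t)\text{ for some }t\in[T]\big)\ge0.9 .
\end{equation}
For example, take $\phi(u)=\min(u,1)$, $g_0=\dots=g_{K-2}=1$ and $g_{K-1}\in\{0,1\}$. The two responses differ only at $\{K-1\}$, where they differ by one. Independent fair coins thus need $T\ge0.9\cdot2^K$ for every $\eps<1/2$. The next theorem covers every open-loop design.

\begin{theorem}[Open-Loop Designs]\label{thm:open}
For $1/K\le\eps\le1/80$, we have $\Tol(\cF_K,\eps)\ge(4\eps K)^{1/(80\eps)}$.
\end{theorem}

\begin{proof}
Let $m=\lfloor1/(20\eps)\rfloor$. For $R\subseteq[K]$ of size $m$, put $g=\one+\one_R/(2m)$, so that
\begin{equation}\label{eq:hidden}
g(S)=|S|+\frac{|S\cap R|}{2m}\in\big[\,|S|,\ |S|+\tfrac12\,\big].
\end{equation}
Let $\phi_0(u)=\min\{u/(m+\frac12),1\}$. Obtain $\phi_1$ by replacing the graph of $\phi_0$ over $[m+\frac14,m+1]$ by its chord. Both curves are admissible, and the responses $f_i(S)=\phi_i(g(S))$ satisfy
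\[
f_0(R)-f_1(R)=\frac1{6m+3}\ge\frac1{9m}>2\eps .
\]
By~\eqref{eq:hidden}, they differ at $S$ only if $|S|=m$ and $|S\cap R|>m/2$.

Choose $R$ uniformly. It contains any given $j$ lags with probability at most $(m/K)^j$. So the responses differ at a fixed $S$ with probability at most $2^m(m/K)^{m/2}$. In an open-loop experiment, the sets $S_t$ are independent of $R$. Averaging~\eqref{eq:hit} over $R$ gives
\[
T\ge0.9\Big(\frac K{4m}\Big)^{m/2}\ge0.9\,(5\eps K)^{1/(80\eps)}\ge(4\eps K)^{1/(80\eps)},
\]
where we used $1/(40\eps)\le m\le1/(20\eps)$ and $80\eps\le1$.
\end{proof}

The set $R$ in this proof is the best schedule that uses $m$ doses. The counterfactual that open-loop designs miss is therefore one that a patient would want to know.

\subsection{The Necessity of the Shape Assumptions}

\begin{proposition}\label{prop:shape}
Let $\eps<1/2$. Suppose model~\eqref{eq:model} is enlarged in either of two ways:
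\begin{enumerate}
\item[(a)] $\phi$ need not be concave;
\item[(b)] $g$ may have negative entries, with $\phi:\R\to\R$ concave and nondecreasing, $\phi(0)=0$ and $\|f\|_\infty\le1$.
\end{enumerate}
Then every $\eps$-accurate experiment, adaptive or not, has length at least $0.9\binom K{\lfloor K/2\rfloor}$.
\end{proposition}

\begin{proof}
Let $|R|=m=\lfloor K/2\rfloor$. For (a), use the weights in~\eqref{eq:hidden}. Then $R$ is strictly heavier than every other set of size at most $m$, and strictly lighter than every larger set. So suitable nondecreasing curves produce both $f_0(S)=\one\{|S|>m\}$ and $f_1(S)=f_0(S)+\one\{S=R\}$.

For (b), let $g=\one-2\one_R$ and $\phi(u)=\min(u+m-1,0)$. Since $g(S)=|S\triangle R|-m$, the response is $f_1(S)=-\one\{S=R\}$. Take $f_0=0$.

In both cases $f_0$ does not depend on $R$. By~\eqref{eq:hit}, the run under $f_0$ visits each $R$ with probability at least $0.9$. Summing over $R$ gives the bound.
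\end{proof}

\section{Inference: Confidence Intervals}

Define $\widehat\tau_t(x,x')$ by substituting $\widehat f$ for $f$ in~\eqref{eq:estimand}. The triangle inequality gives the following.

\begin{corollary}[Simultaneous Coverage]
Run the experiment of Theorem~\ref{thm:simple} or Theorem~\ref{thm:upper}. For every $f\in\cF_K$ and every baseline, with probability at least $1-\alpha$,
\[
\tau_t(x,x')\in\big[\,\widehat\tau_t(x,x')-2\eps,\ \widehat\tau_t(x,x')+2\eps\,\big]\qquad\text{for all }t,x,x'.
\]
\end{corollary}

The same bound holds for averages over time. The paths may be chosen after seeing the data. In particular, a regimen that maximizes estimated average response minus any known cost, under any constraints, is within $2\eps$ of optimal. Conversely, the midpoints of simultaneous $95\%$ intervals of half-width $\eps$ form an $\eps$-accurate experiment, so our lower bounds apply to such intervals too.

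Three extensions follow from the same proofs.

\paragraph{Infinite memory} Suppose $g\ge0$ has a tail with $\phi(\sum_{k\ge K}g_k)\le\kappa$. By~\eqref{eq:contract}, the tail raises each outcome by at most $\kappa$, and so changes each probe by at most $2\kappa$. If $\kappa$ is at most a quarter of the finest accuracy used, it suffices to quadruple the number of probes and add $\kappa$ to the half-width.

\paragraph{Several doses or drugs} Let $x_t\in\{0,\dots,D\}$ and $y_t=\phi(\sum_kg_k(x_{t-k}))+e_t$, with arbitrary functions $g_k\ge0$ satisfying $g_k(0)=0$. At step $k$ of Theorem~\ref{thm:simple}, try all $D+1$ extensions of each kept history. The error bound is unchanged, and the number of measurements grows by a factor $O(D)$.

\paragraph{Sigmoidal curves} Suppose only that $\phi^{1/\nu}$ is concave for a known $\nu\ge1$. This includes the Hill curve $u^\nu/(1+u^\nu)$, whose $\nu$th root has the decreasing derivative $(1+u^\nu)^{-1-1/\nu}$. A $\delta^\nu$-measurement of $f$ gives a $\delta$-measurement of $f^{1/\nu}\in\cF_K$. Learning $f^{1/\nu}$ to within $\eps/\nu$ by Theorem~\ref{thm:simple} determines $f$ to within $\eps$. The length remains polynomial for each fixed $\nu$.

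\section{Discussion and Future Work}

The ability to evaluate every counterfactual path from one individual survives saturation, but the right design changes. Under linearity, independent coin flips are optimal for this task up to a constant. Under saturation, the experiment must choose histories according to the responses already seen, and its worst-case length grows by a factor of about $K$.

Several limitations remain. The design of Theorem~\ref{thm:upper} enumerates sets and candidate weights, so its computation is exponential in $K$. We do not know whether its length can be attained with polynomial computation. Our upper and lower bounds also do not match when $\eps$ is much smaller than $1/K$. We have not optimized constants, and the worst-case lengths are beyond the reach of most clinical trials. Corollary~\ref{cor:smooth} shows that regular impulse responses have a much milder dependence on $K$, and their sharp rate is open.

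Finally, we assume a known bound on the memory and a response that does not change over time. An adaptive design relies on what it learned earlier, so a patient who develops tolerance poses a problem that these arguments do not address.

\appendix
\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:linear}}

Let $T\ge2K$ and $z=2x-\one$. Let $\mathcal T_g$ be the $T\times T$ matrix of convolution with $g$, and let $Z$ be the one-step delay. The method-of-moments estimator is
\[
\widehat g_k=\frac{\langle Z^kz,2y\rangle}{T-k}=\frac{z^\top Hz+\langle z,v\rangle}{T-k},\qquad
H=(Z^k)^\top\mathcal T_g,\quad v=(Z^k)^\top(\mathcal T_g\one+2e).
\]
Here $\operatorname{tr}H=(T-k)g_k$, $\|H\|_{\mathrm{op}}\le\|g\|_1\le1$ and $\|v\|_\infty\le3$. So $\widehat g_k$ is unbiased, and its numerator has variance at most $2\|H\|_F^2+\|v\|_2^2\le11T$. Hence $\operatorname{var}(\widehat g_k)\le44/T$. With $\widehat f(S)=\widehat g(S)$,
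\[
\E\|\widehat f-f\|_\infty\le\E\|\widehat g-g\|_1\le7K/\sqrt T .
\]
By Markov's inequality, $T\ge(140K/\eps)^2$ suffices. \qed

\subsection{Proof of Lemma~\ref{lem:slope}}

If $w\ge\sup\phi$, put $\lambda(w)=0$, and both inequalities hold trivially. Suppose $0<w<\sup\phi$. A concave nondecreasing function is strictly increasing while it is below its supremum, so there is a unique $u>0$ with $\phi(u)=w$. Let $\lambda(w)$ be the right derivative of $\phi$ at $u$. It is finite, and it is nonincreasing in $w$.

If $\phi(a)\vee\phi(b)\le w$, then $a,b\le u$. Chords within $[0,u]$ have slope at least $\lambda(w)$, which gives~\eqref{eq:below}. Chords within $[u,\infty)$ have slope at most $\lambda(w)$, and $\phi(a)\vee w=\phi(a\vee u)$. This gives~\eqref{eq:above}. \qed

\subsection{Proof of Lemma~\ref{lem:ellipsoid}}

Let $I$ be the set of indices $i$ for which $d_i$ is outside the span of its predecessors. Extend $\{d_i:i\in I\}$ by standard basis vectors to a basis $\mathcal B$ of $\R^K$. The matrix $V=\sum_{b\in\mathcal B}bb^\top$ is positive definite with integer entries, so $\det V\ge1$. Add the terms $d_id_i^\top$ with $i\notin I$ to $V$, in increasing order of $i$.

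Just before $d_i$ is added, $d_i^\top V^{-1}d_i$ is the least squared norm of a coefficient vector that expresses $d_i$ through the vectors already in $V$. The members of $\mathcal B$ other than $d_1,\dots,d_{i-1}$ are linearly independent modulo $\operatorname{span}(d_1,\dots,d_{i-1})$, and this span contains $d_i$. Their coefficients must therefore vanish. Since $d_i\notin\cE(d_1,\dots,d_{i-1})$, we get $d_i^\top V^{-1}d_i>1$. The addition multiplies the determinant by $1+d_i^\top V^{-1}d_i>2$.

There are at least $m-K$ additions, and the final matrix has trace at most $K(m+K)$. The inequality of arithmetic and geometric means gives $2^{m-K}\le(m+K)^K$. With $s=m/K$, this implies $2^{s-1}\le K(s+1)\le2K\cdot2^{s/2}$. Hence $s\le2\log_2(4K)$. \qed

\subsection{Proof of Lemma~\ref{lem:tie}}

\paragraph{A finite set of candidate weights} Let $b=1+\rho/2$ and $G=\lceil\log_b(2K/\rho)\rceil$. Let $\cH$ consist of all vectors in $\R^K$ with entries in $\{0\}\cup\{b^{-i}:0\le i\le KG\}$. Then $\log|\cH|=O(K\log(2K/\rho))$. We claim that some $h^*\in\cH$ satisfies
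\begin{equation}\label{eq:net}
h^*(A)\le h^*(B)\quad\Longrightarrow\quad f(A)\le f(B)+\rho\qquad\text{for all }A,B\subseteq[K].
\end{equation}

If $g=0$, take $h^*=0$. Otherwise round each positive $g_k$ down to an integer power of $b$, obtaining $\widetilde g$ with $g/b\le\widetilde g\le g$. List the distinct exponents in decreasing order. Shorten to $G$ every gap between consecutive exponents that exceeds $G$, and shift the exponents so that the largest is zero. Keeping the zero entries, we obtain $h^*\in\cH$. The shortened gaps divide the lags of positive weight into clusters, and on each cluster $h^*$ is proportional to $\widetilde g$.

Suppose $h^*(A)\le h^*(B)$. We may assume $g(A)>0$. Let $P$ be the highest cluster meeting $A\cup B$, and let $h$ be the multiple of $h^*$ that equals $\widetilde g$ on $P$. On lower clusters $h\ge\widetilde g$, so $h(A)\ge\widetilde g(A)$. Also $h(B)=h(A)\vee h(B)\ge\min_{k\in P}h_k$. The lower clusters therefore have total $h$-weight at most $Kb^{-G}h(B)\le\frac\rho2h(B)$. It follows that
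\[
g(B)\ge h(B\cap P)\ge(1-\tfrac\rho2)h(B)\ge(1-\tfrac\rho2)\widetilde g(A)\ge(1-\rho)g(A).
\]
Since $\phi$ is concave and nondecreasing with $\phi(0)=0$, we get $f(B)\ge(1-\rho)f(A)\ge f(A)-\rho$. This proves~\eqref{eq:net}.

\paragraph{The procedure} Maintain a set of surviving candidates, initially $\cH$, which is carried from one call to the next. An \emph{attempt} runs as follows.

Orient each pair of the given sets as $A\to B$ in such a way that at least half of the survivors $h$ have $h(A)\le h(B)$. One of the two orientations always qualifies. Every tournament has a directed Hamiltonian path (R\'edei's theorem), so the sets can be ordered as $A_0\to A_1\to\dots\to A_n$.

Write $a_i$ for a $\rho$-measurement of $A_i$, taken only when needed. Measure both ends. Then $a_n-a_0\le\eps+2\rho\le n\rho$. Measure the midpoint, keep the half with the smaller signed increment, and repeat. After $2+\log_2n$ measurements in all, we have an index $i$ with $a_{i+1}-a_i\le\rho$. There are two cases.
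\begin{itemize}
\item If $a_{i+1}-a_i\ge-3\rho$, then $|f(A_{i+1})-f(A_i)|\le5\rho$. Return this pair.
\item Otherwise $f(A_i)>f(A_{i+1})+\rho$. Delete every survivor $h$ with $h(A_i)\le h(A_{i+1})$, and make a new attempt.
\end{itemize}
The second case deletes at least half of the survivors, and by~\eqref{eq:net} it never deletes $h^*$. So $r$ calls involve at most $r+\log_2|\cH|$ attempts. \qed

\subsection{Proof of Lemma~\ref{lem:assouad}}

Draw the $e_t$ independently of each other and of the seed, with density $\psi(u)^2$, where $\psi(u)=\cos(\pi u/2)\one\{|u|\le1\}$. The experiment is accurate for every fixed baseline, and hence for this random one. Note that $a\le1/2$. Since $\psi$ is absolutely continuous with $\int\psi'^2=\pi^2/4$,
\begin{equation}\label{eq:aff}
\int\psi(u)\psi(u-a)\,du=1-\tfrac12\|\psi-\psi(\cdot-a)\|_2^2\ge1-2a^2 .
\end{equation}
Let $P_\theta$ be the joint law of the seed and the outcomes under $f_\theta$.

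Fix $\theta$ and $k\in Q$, and let $\theta'=\theta\triangle\{k\}$. The responses $f_\theta$ and $f_{\theta'}$ differ only in periods with $k\in S_t\subseteq Q$, and there they differ by $a$. Let $N_k$ count these periods. By~\eqref{eq:W}, $\sum_{k\in Q}N_k\le W$.

Put $n=1/(100a^2)$. Let $\widetilde P$ be the law obtained by using $f_{\theta'}$ in the first $\lfloor n\rfloor$ such periods and $f_\theta$ in all other periods. Condition on the seed and on a history in which $j$ altered periods have occurred. By~\eqref{eq:aff} and backward induction on time, the laws of the remaining outcomes under $P_\theta$ and $\widetilde P$ have Hellinger affinity at least $(1-2a^2)^{\lfloor n\rfloor-j}$. The overall affinity is thus at least $1-2na^2$. Total variation is at most $\sqrt{2(1-\text{affinity})}$, so
\[
\mathrm{TV}(P_\theta,\widetilde P)\le2a\sqrt n=0.2 .
\]
The laws $\widetilde P$ and $P_{\theta'}$ have the same density on the event $\{N_k\le n\}$. Hence
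\[
\mathrm{TV}(P_\theta,P_{\theta'})\le0.2+P_\theta(N_k>n)\le0.2+100a^2\,\E_\theta N_k .
\]

Now let $\theta$ be uniform. In a test between $P_\theta$ and $P_{\theta'}$, the two error probabilities sum to at least $1-\mathrm{TV}(P_\theta,P_{\theta'})$. Averaging over $\theta$ and summing over $k$, every estimator $\widehat\theta$ satisfies
\begin{equation}\label{eq:hamming}
\E|\widehat\theta\triangle\theta|\ge0.4q-50a^2W .
\end{equation}

Choose $\widehat\theta$ to minimize $\|f_{\widehat\theta}-\widehat f\|_\infty$. Evaluating at $\widehat\theta\setminus\theta$ and at $\theta\setminus\widehat\theta$ shows that $\|f_{\widehat\theta}-f_\theta\|_\infty\ge\frac a2|\widehat\theta\triangle\theta|$. With probability at least $0.95$ the left side is at most $2\eps$, and then $|\widehat\theta\triangle\theta|\le4\eps/a=0.1q$. Therefore $\E|\widehat\theta\triangle\theta|\le0.15q$. Comparing with~\eqref{eq:hamming},
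\[
W\ge\frac q{200a^2}=\frac{q^3}{320000\,\eps^2},
\]
which proves the lemma. \qed

\end{document}
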